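# The Exact Recovery Threshold of Splicing Iteration for Sparsity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCOPE is a tuning-free algorithm that minimizes a differentiable function over $s$-sparse vectors by exchanging blocks of coordinates. Zhu et al. (2024) proved that it recovers the true support if the restricted condition number of order $3s$ is at most $1.49$ and the gradient at the truth is $O(s^{-1/2})$ times the smallest signal. We determine the exact threshold of the unchanged algorithm, an algebraic number $\kappa_*\approx3.4087$. Below it, SCOPE recovers the support from every initialization, under a noise condition with no factor $\sqrt s$. Above it, SCOPE fails on a noiseless least squares problem. We also find the exact worst-case contraction factor of a noiseless iteration, and the exact trade-off between noise and conditioning at order $2s$. Finally, when run with $\lfloor3s^*/2\rfloor$ coordinates and then pruned, SCOPE recovers an $s^*$-sparse target whenever the condition number of order $3s^*$ is below $40/9$. This exceeds $2+\sqrt5$, the best published bound of that order that we know for a hard-thresholding method.

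## 1 Introduction

This paper determines when splicing iteration solves
$$\min_{\theta\in\mathbb R^p}f(\theta)\quad\text{s.t.}\quad\|\theta\|_0\le s,\tag{1}$$
where $f$ is differentiable. The standard example is compressed sensing, in which $f$ is a least squares loss. Guarantees for (1) are stated through lower and upper bounds $m_k,M_k$ on the curvature of $f$ in $k$-sparse directions, and through their ratio $\kappa_k=M_k/m_k$. A restricted isometry constant $\delta_k$ corresponds to $\kappa_k=(1+\delta_k)/(1-\delta_k)$. We write $s^*\le s$ for the sparsity of the target.

### 1.1 Literature review

Three families of methods are relevant.

- *Swap-based methods.* Splicing was introduced for least squares by Zhu et al. (2020) and extended to general objectives, as SCOPE, by Zhu et al. (2024). The latter paper proves recovery for $\kappa_{3s}\le1.49$ when $s=s^*$, and for $s>(1+2\kappa_{s+s^*}^2)s^*$. Orthogonal matching pursuit with replacement (OMPR) exchanges one coordinate at a time. For least squares, Jain et al. (2011) prove recovery when $1+\delta_2<2(1-\delta_{2s})$. For general objectives, Axiotis and Sviridenko (2021) require $M_2/m_{s+s^*}<2\sqrt{s/s^*}$. Their swap is one of SCOPE's candidates, so this condition also applies to SCOPE.
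- *Hard-thresholding methods.* For least squares, hard thresholding pursuit (HTP) succeeds if $\delta_{3s}<1/\sqrt3$ (Foucart, 2011), and iterative hard thresholding (IHT) if $\delta_{3s}<(\sqrt5-1)/2$ (Zhao and Luo, 2023). The guarantees for the recent variants of Meng and Zhao (2026) do not exceed the latter bound. Yuan et al. (2016) study exact recovery by HTP for general objectives. These results need a suitable step size.
- *Convex relaxation.* For linear measurements, basis pursuit succeeds if $\delta_{3s}<\sqrt{2/3}$ (Cai and Zhang, 2014). This range of $\kappa_{3s}$ is wider than those above and than ours, but the method does not work with supports of bounded size.

### 1.2 Motivation, Proposal and Contribution

The known conditions for SCOPE are only sufficient, and they do not show whether exchanging blocks has any worst-case advantage over a single swap. We settle both points for the algorithm as published. Our analysis bounds the refitted objective by a majorant built from the current iterate and the target together.

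1. **The exact threshold.** The constant $1.49$ can be replaced by $\kappa_*\approx3.4087$ (Theorem 4) and by nothing larger, even with the default initialization (Theorem 6).
2. **A noise condition without $\sqrt s$.** We measure the noise at the oracle solution. At order $2s$ the resulting boundary is exact. In linear regression, a minimum signal of order $\sqrt{\log p/n}$ suffices uniformly in $s$ (Proposition 10).
3. **The exact rate.** We compute the worst-case contraction factor of one noiseless iteration (Theorem 7). At $\kappa_{3s}=1.49$ it is below $0.09$; the earlier proof gives $0.968$.
4. **Relaxed sparsity.** Without noise, the sharp requirement at order $s+s^*$ is $s>(\kappa_{s+s^*}-1)^2s^*/4$ (Theorem 8). With $s=\lfloor3s^*/2\rfloor$, it suffices that $\kappa_{3s^*}<40/9$ (Theorem 9).

**Table 1.** Noiseless recovery conditions, with $m=m_{s+s^*}$ and $M=M_{s+s^*}$.

| Method | Size | Objective | Condition |
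|---|---|---|---|
| SCOPE (Zhu et al., 2024) | $s^*$ | general | $\kappa_{3s^*}\le1.49$ |
| OMPR (Axiotis and Sviridenko, 2021) | $s$ | general | $M_2/m<2\sqrt{s/s^*}$ |
| HTP (Foucart, 2011) | $s^*$ | least squares | $\kappa_{3s^*}<2+\sqrt3\approx3.73$ |
| IHT (Zhao and Luo, 2023) | $s^*$ | least squares | $\kappa_{3s^*}<2+\sqrt5\approx4.24$ |
| SCOPE (Theorem 4) | $s^*$ | general | $\kappa_{3s^*}<\kappa_*$, sharp |
| SCOPE (Theorem 8) | $s$ | general | $M_2/m-M_2/M<2\sqrt{s/s^*}$ |
| SCOPE (Theorem 9) | $\lfloor3s^*/2\rfloor$ | general | $\kappa_{3s^*}<40/9\approx4.44$ |

### 1.3 Organization

Section 2 recalls the algorithm. Section 3 states the results, Section 4 applies them to compressed sensing, and Section 5 concludes. Appendix A contains all proofs.

## 2 Algorithm

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_J$ for the subvector indexed by $J$, and $x|_J$ for $x$ with its entries outside $J$ set to zero. The target support $A^*$ has size $s^*\ge1$. The algorithm uses supports of size $s\ge s^*$, and $p\ge2s$.

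For $|A|\le s$, let $\theta^A$ minimize $f$ over the vectors supported in $A$, and put
$$F(A)=f(\theta^A),\qquad\mathcal E(A)=F(A)-F(A^*).$$
The *oracle solution* is $\theta^o=\theta^{A^*}$. We assume that $\vartheta^o=\min_{j\in A^*}|\theta^o_j|$ is positive, and define the noise-to-signal ratio
$$\lambda=\sqrt{s-s^*+1}\;\frac{\|\nabla f(\theta^o)\|_\infty}{\vartheta^o}.$$
The first factor is $1$ when $s=s^*$. Ratios of this kind appear in Beck and Eldar (2013) and Yuan et al. (2016). We call the case $\lambda=0$ *noiseless*.

### 2.2 The SCOPE algorithm

We use the algorithm of Zhu et al. (2024) with maximum splicing size $s$, as in their theory. One iteration from a support $A$ of size $s$ has three steps.

1. Sort $A$ by increasing $|\theta^A_j|$, and its complement by decreasing $|\nabla_jf(\theta^A)|$, breaking ties arbitrarily. Let $S_\ell^-$ and $S_\ell^+$ be the first $\ell$ indices of these two lists.
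2. For $\ell=1,\dots,s$, form the candidate $A_\ell=(A\setminus S_\ell^-)\cup S_\ell^+$.
3. If $\min_\ell F(A_\ell)<F(A)$, let $A^+$ be a minimizing candidate. Otherwise put $A^+=A$ and return $(A,\theta^A)$.

The iterates are $A^{t+1}=(A^t)^+$. The algorithm stops because $F$ decreases strictly. The *default initialization* takes the $s$ largest entries of $|\nabla f(0)|$. All our positive results hold for every initialization and every way of breaking ties.

## 3 Algorithmic Properties

Section 3.1 gives the assumptions. Sections 3.2 and 3.3 treat recovery and convergence, and Section 3.4 treats working sizes larger than $s^*$.

### 3.1 Assumptions

**Definition 1.** Let $0<m_k\le M_k$. Consider the inequalities
$$\frac{m_k}2\|x-x'\|^2\le f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\le\frac{M_k}2\|x-x'\|^2.$$
The function $f$ is restricted strongly convex ($m_k$-RSC) if the first holds whenever $\|x-x'\|_0\le k$. It is restricted strongly smooth ($M_k$-RSS) if the second does.

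The constants need not be the best possible, and we do not assume second derivatives. For $\kappa\ge1$, define
$$\rho(\kappa)=\min_{0\le\tau\le1}\Big(\sqrt{\kappa(1+\tau^2)+(1-\tau)^2}-\sqrt{1+\tau^2}\Big)^2.\tag{2}$$
This function is continuous, strictly increasing and unbounded, with $\rho(1)=0$. Let $\kappa_*$ be the solution of $\rho(\kappa_*)=1$. Lemma 13 shows that
$$\kappa_*=\frac1{\tau_*}+\frac1{\sqrt{1+\tau_*^2}}\approx3.4087,\tag{3}$$
where $\tau_*\approx0.40303$ is the root of $2\tau^3-2\tau^2-2\tau+1$ in $(0,1)$.

Either of the next two assumptions is enough for recovery.

**Assumption 2.** We have $s=s^*$, the function $f$ is $m_{3s}$-RSC and $M_{3s}$-RSS, and
$$\rho(\kappa_{3s})+13\lambda/m_{3s}<1.$$

Without noise this says $\kappa_{3s}<\kappa_*$. We have not optimized the constant $13$.

**Assumption 3.** The function $f$ is RSC and RSS with constants $m=m_{s+s^*}$ and $M=M_{s+s^*}$, and it is $M_2$-RSS. Moreover $\lambda<m$ and $M_2\chi<1$, where
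$$\chi=\sqrt{\frac{s^*}s}\cdot\frac{M-m+2\lambda}{2Mm-(M-m)\lambda}.$$

Without noise this says $M_2/m-M_2/M<2\sqrt{s/s^*}$, which by itself puts no upper bound on $M/m$. One may always take $M_2=M$. With that choice and $s=s^*$, Assumption 3 is equivalent to
$$\frac{\lambda}{M_{2s}}<\frac{3-\kappa_{2s}}{3\kappa_{2s}-1}.\tag{4}$$
Here $\lambda<m$ is automatic, since the right side is at most $1/\kappa_{2s}$.

### 3.2 Guarantees on Solution

**Theorem 4.** *Let $s=s^*$, and suppose that Assumption 2 or Assumption 3 holds. Then SCOPE returns $(A^*,\theta^o)$, and $\theta^o$ is the unique solution of (1).*

For comparison, let $\theta^*$ have support $A^*$ and put $\vartheta=\min_{j\in A^*}|\theta_j^*|$. The recovery theorem of Zhu et al. (2024) assumes
$$\|\nabla f(\theta^*)\|_\infty\le\frac{0.35}{\sqrt s}(1.49m_{3s}-M_{3s})\vartheta.\tag{5}$$
Theorem 4 has a consequence of the same form.

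**Corollary 5.** *Let $s=s^*$, and let $f$ be $m_{2s}$-RSC and $M_{2s}$-RSS. If*
$$\|\nabla f(\theta^*)\|_\infty<\frac3{16\sqrt s}(3m_{2s}-M_{2s})\vartheta,$$
*then $\vartheta^o>0$ and (4) holds, so SCOPE returns $A^*$.*

Constants of order $3s$ are valid at order $2s$, and $0.35(1.49m-M)<\frac3{16}(3m-M)$. Hence Corollary 5 covers every instance satisfying (5).

The next theorem shows that neither $\kappa_*$ nor the boundary (4) can be improved.

**Theorem 6.** *Let $s=s^*$. The following statements hold however ties are broken.*

*(i) Let $s\ge2$ and $\kappa>\kappa_*$. There is a positive definite quadratic with condition number at most $\kappa$, whose unconstrained minimizer has support $A^*$, such that SCOPE stops at some $A\ne A^*$. If $s\ge3$, then $A$ can be taken to be the default initialization.*

*(ii) Let $p\ge3s$, $\kappa>1$, $\nu\ge0$ and $\nu>(3-\kappa)/(3\kappa-1)$. There is a quadratic with $M_{2s}=1$, $m_{2s}=1/\kappa$ and $\lambda=\nu$ such that SCOPE stops at every support disjoint from $A^*$.*

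The function in (i) is a noiseless least squares loss. The function in (ii) satisfies Definition 1 but need not be convex on all of $\mathbb R^p$.

The boundary (4) is not peculiar to SCOPE. On it, no deterministic method that sees only refits of size $s$, with their values and gradients, can always find $A^*$ with fewer than $p/s-1$ refits. On the other hand, the range $3<\kappa_{3s}<\kappa_*$ is gained by exchanging blocks: with only the candidate $A_1$, the algorithm can fail at any condition number above $3$. Both remarks are proved after the proof of Theorem 6.

### 3.3 Convergence Analysis

**Theorem 7.** *Let $|A|=s$ and $A\not\supseteq A^*$. In each of the following cases, $\mathcal E(A)>0$ and $\mathcal E(A^+)\le\eta\,\mathcal E(A)$.*

*(a) Under Assumption 2, with $\eta=\rho(\kappa_{3s})+13\lambda/m_{3s}$.*

*(b) Under Assumption 3, with $\eta=1-\frac{m}{s^*M_2}(1-M_2^2\chi^2)$. If $M\chi<1$, one may instead take $\eta=1-\frac mM(1-M^2\chi^2)$.*

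*Consequently, with $m$ the RSC constant of the assumption in force,*
$$A^t\supseteq A^*\quad\text{whenever}\quad\eta^t\,\mathcal E(A^0)<\tfrac12(m-\lambda)(\vartheta^o)^2.\tag{6}$$
*For $\lambda=0$, $s\ge2$ and each $\kappa_{3s}\in(1,\kappa_*)$, the factor in (a) cannot be decreased, even for positive definite quadratics.*

Under Assumption 2 or (4), the factor $\eta$ depends on neither $s$ nor $p$.

### 3.4 Properties with a Relaxed Sparsity Level

A larger working size compensates for poor conditioning.

**Theorem 8.** *Under Assumption 3, the support returned by SCOPE contains $A^*$. If also $\lambda<m/2$, then $A^*$ indexes the $s^*$ entries of largest magnitude of the returned vector. In particular, both conclusions hold if $\lambda=0$ and*
$$s>\tfrac14(\kappa_{s+s^*}-1)^2s^*.$$
*Conversely, let $\kappa>1$, $s^*\le s<\frac14(\kappa-1)^2s^*$ and $p\ge2s+s^*$. Then there is a quadratic with $\lambda=0$ and $\kappa_{s+s^*}=\kappa$ on which SCOPE stops at a support disjoint from $A^*$.*

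The noiseless condition has counterparts in low-rank factorization (Zhang, 2021; McRae and Zhang, 2026). Other algorithms reach sparsity $O(\kappa s^*)$ (Axiotis and Sviridenko, 2021), and Theorem 8 shows that SCOPE does not.

Block exchanges give more when the relaxation is moderate. The next condition has order $3s^*$, the same as the conditions for HTP and IHT.

**Theorem 9.** *Let $s=\lfloor3s^*/2\rfloor$, and let $f$ be $m_{3s^*}$-RSC and $M_{3s^*}$-RSS. Put $\bar\kappa=\max\{\kappa_{3s^*},37/9\}$, and suppose that*
$$\eta_0:=\tfrac9{16}\big(\sqrt{\bar\kappa+1}-1\big)^2+13\lambda/m_{3s^*}<1.$$
*Then $A^*$ indexes the $s^*$ entries of largest magnitude of the vector returned by SCOPE. Moreover, (6) holds with $m=m_{3s^*}$ and $\eta=(9+8\eta_0)/17$.*

Without noise the condition is $\kappa_{3s^*}<40/9$, that is, $\delta_{3s^*}<31/49\approx0.633$. The bound of Zhao and Luo (2023) is about $0.618$. An example at the end of Appendix A.3 shows that $40/9$ cannot be replaced by $4.48$.

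## 4 Application to Compressed Sensing

Let $\mathbf y=\mathbf X\theta^*+\epsilon$, $f(\theta)=\|\mathbf y-\mathbf X\theta\|^2/(2n)$ and $s=s^*$. We impose two conditions.

**(A1)** The design is fixed, its columns have norm at most $\sqrt n$, and there is $\lambda_0>0$ such that Assumption 2 or 3 holds whenever $\lambda<\lambda_0$. For instance, if $\kappa_{3s}<\kappa_*$, one may take $\lambda_0=m_{3s}(1-\rho(\kappa_{3s}))/13$.

**(A2)** The $\epsilon_i$ are independent, and $\mathbb Ee^{u\epsilon_i}\le e^{\sigma_0^2u^2/2}$ for all real $u$.

**Proposition 10.** *Let $0<\alpha<1$. Under (A1) and (A2), SCOPE returns $A^*$ with probability at least $1-\alpha$ if*
$$\vartheta>\sigma_0\sqrt{\frac2n}\left(\sqrt{\frac{\log(4s/\alpha)}{m_s}}+\frac{\sqrt{\log(4p/\alpha)}}{\lambda_0}\right).$$

Verifying (5) by the same tail bound requires $\vartheta$ of order $\sigma_0\sqrt{s\log p/n}$, so Proposition 10 saves a factor $\sqrt s$. As $m_{2s},M_{2s}\to1$, condition (4) allows $\lambda_0\to1$. The leading term is then $\sigma_0(\sqrt{2\log s}+\sqrt{2\log p})/\sqrt n$, the exact recovery boundary for orthogonal designs with Gaussian noise (Butucea et al., 2018).

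## 5 Conclusion

The noiseless recovery threshold of SCOPE is $3$ at order $2s$ and $\kappa_*\approx3.4087$ at order $3s$. By Theorem 6(i), assumptions of higher order do not raise it when $s\ge2$. The obstruction is a correct coordinate that is slightly smaller than an incorrect one and is therefore removed first. A working size larger by one half weakens this obstruction enough to pass the published bounds for HTP and IHT. The exact noise boundary at order $3s$ remains open.

## Appendix A. Proofs of the Theoretical Results

### A.1 Proof Sketch for the Core Results

Fix $A$ with $|A|=s$ and $A\not\supseteq A^*$, and write
$$\theta=\theta^A,\qquad g=\nabla f(\theta),\qquad d=\nabla f(\theta^o),\qquad e=\theta-\theta^o,$$
$$P=A^*\setminus A,\qquad N=A\setminus A^*,\qquad k=|P|,\qquad X=\|\theta_N\|,\qquad Y=\|\theta^o_P\|.$$
Then $g_A=0$, $d_{A^*}=0$, $|N|=k+s-s^*$ and $X^2+Y^2\le\|e\|^2$. We abbreviate $\bar\tau=1-\tau$. Multiplying $f$ by a positive constant changes neither the iterates nor the ratios $M/m$ and $\lambda/m$, so we may normalize $M=1$.

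The first lemma provides a family of majorants of $f$. Its consequences (8) are the interpolation inequalities of Taylor et al. (2017), and (9) is classical (Nesterov, 2004). We include a proof in Appendix A.4.

**Lemma 11.** *Let $f:\mathbb R^U\to\mathbb R$ satisfy Definition 1 for all pairs of points, with $M=1$ and $m=1/\kappa<1$. For any two points $\theta,\theta^o$ with gradients $g,d$, put $e=\theta-\theta^o$ and*
$$y=\theta-g,\quad z=\theta^o-d-y,\quad q=\frac{\|z\|^2}{\kappa-1},\quad h=2f(\theta)-2f(\theta^o)-\|g\|^2+\|d\|^2.$$
*Then, for all $x$ and all $\tau\in[0,1]$,*
$$2f(x)-2f(\theta^o)\le\|x-y-\tau z\|^2+\bar\tau h-\tau\bar\tau q-\|d\|^2,\tag{7}$$
$$q-2\langle d,z\rangle\le h\le-q-2\langle g,z\rangle.\tag{8}$$
*For arbitrary constants $0<m\le M$,*
$$\|g-d\|^2+Mm\|e\|^2\le(M+m)\langle g-d,e\rangle,\tag{9}$$
*or equivalently $\|g-d-\frac{M+m}2e\|\le\frac{M-m}2\|e\|$.*

**Lemma 12.** *Let $m>\lambda$ be an RSC constant of order $s+s^*$.*

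*(a) If $|J|\le|N|$, then $\|d_J\|\le\lambda Y$.*

*(b) We have $(m-\lambda)(\vartheta^o)^2\le(m-\lambda)\|e\|^2\le2\mathcal E(A)\le\|g_P\|^2/m$.*

*(c) If $L$ is an RSS constant of order $2\ell$, then*
$$\mathcal E(A)-\mathcal E(A^+)\ge\frac1{2L}\big(\|g_{S_\ell^+}\|^2-L^2\|\theta_{S_\ell^-}\|^2\big).$$

**Lemma 13.** *Let $\kappa>1$, and let $\tau$ attain the minimum in (2). Put $\sigma=\sqrt{1+\tau^2}$, $\omega=\sqrt{\kappa\sigma^2+\bar\tau^2}$ and $r=\omega-\sigma$, so that $r^2=\rho(\kappa)$. Then $0<\tau<1$ and*
$$\kappa=\frac1\tau+\frac r\sigma,\qquad r\omega=\frac{1-\tau^2}\tau\ge\bar\tau.\tag{10}$$
*In particular, (3) holds.*

The last lemma is the core of the analysis. It combines (7) and (8) with suitable multipliers, in the manner of performance estimation (Drori and Teboulle, 2014). The division of the coordinates follows Zhu et al. (2024).

**Lemma 14.** *Let $1\le\ell\le k$, $B=A_\ell$ and $U=A\cup A^*\cup B$. Suppose that $f$ has constants $M=1$ and $m=1/\kappa<1$ at order $\max\{|U|,s+s^*\}$, and that $\lambda\le m/13$. Put $y=\theta-g$ and*
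$$T_1=A^*\cap S_\ell^-,\qquad T_2=P\setminus S_\ell^+,\qquad N_1=N\setminus S_\ell^-,\qquad N_2=S_\ell^+\setminus A^*.$$
*Let $\tau\in[0,1]$, $\sigma>\tau$ and $\sigma\ge\bar\tau$. Define $\psi=\sigma^2-\tau^2$, $\omega=\sqrt{\kappa\sigma^2+\bar\tau^2}$ and $r=\omega-\sigma$. If $r\le1$, $r\omega\ge\bar\tau$ and $\omega^2\le6$, then*
$$\mathcal E(B)\le(r^2+13\lambda/m)\,\mathcal E(A)+R/2,$$
*where*
$$R=\frac{\sigma^2}\psi\|y_{T_1}\|^2-\sigma^2\|y_{N_1}\|^2+\frac{(\sigma+\tau r)^2}\psi\|y_{T_2}\|^2-\omega^2\|y_{N_2}\|^2.$$

The sets $T_1,T_2$ consist of the true coordinates missing from $B$, and $N_1,N_2$ consist of the false coordinates in $B$. Since $y=\theta$ on $A$ and $y=-g$ off $A$, the sorting in SCOPE gives
$$|y_i|\le|y_j|\quad\text{for all }(i,j)\in(T_1\times N_1)\cup(T_2\times N_2).\tag{11}$$
For $s=s^*$, $\ell=k$ and $\psi=1$, this forces $R\le0$. Optimizing $\tau$ gives the factor $\rho(\kappa)$, and the cases of equality lead to the counterexample.

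### A.2 Proofs for Sections 3.2 and 3.3

**Proof of Lemma 14.** Restrict $f$ and all vectors to $\mathbb R^U$, and use the notation of Lemma 11.

*Step 1: a separable bound.* We have $2\mathcal E(A)=h+\|g\|^2-\|d\|^2$. Apply (7) at $x=(y+\tau z)|_B$, and discard the term $-(1-r^2)\|d\|^2\le0$. This gives
$$2\mathcal E(B)-2r^2\mathcal E(A)\le\|(y+\tau z)_{U\setminus B}\|^2-r^2\|g\|^2+(\bar\tau-r^2)h-\tau\bar\tau q.$$
Put $\beta=r\omega-\bar\tau\ge0$, so that $\bar\tau-r^2=r\sigma-\beta$. Since $r>0$, the two sides of (8) yield
$$(r\sigma-\beta)h\le-2r\sigma\langle g,z\rangle+2\beta\langle d,z\rangle-(r\sigma+\beta)q.$$
Also $r\sigma+\beta+\tau\bar\tau=\omega^2-\sigma^2-\bar\tau^2=(\kappa-1)\sigma^2$. Therefore
$$2\mathcal E(B)-2r^2\mathcal E(A)\le\|(y+\tau z)_{U\setminus B}\|^2-\|rg+\sigma z\|^2+2\beta\langle d,z\rangle.\tag{12}$$

*Step 2: the coordinates.* Put $N_3=N\cap S_\ell^-$. The sets $A^*\cap B,T_1,T_2,N_1,N_2,N_3$ partition $U$, and $U\setminus B=T_1\cup T_2\cup N_3$. Let $c_i$ be the contribution of coordinate $i$ to the right side of (12).

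On $A^*$ we have $d_i=0$, so $c_i\le0$ on $A^*\cap B$. We have $g_i=0$ on $T_1$ and $g_i=-y_i$ on $T_2$. Maximizing over $z_i$ gives
$$\begin{aligned}
i\in T_1:&\quad c_i=y_i^2+2\tau y_iz_i-\psi z_i^2\le\sigma^2y_i^2/\psi,\\
i\in T_2:&\quad c_i=(1-r^2)y_i^2+2(\tau+r\sigma)y_iz_i-\psi z_i^2\le(\sigma+\tau r)^2y_i^2/\psi.
\end{aligned}$$
The second line uses $(1-r^2)\psi+(\tau+r\sigma)^2=(\sigma+\tau r)^2$.

Off $A^*$ we have $z_i=-y_i-d_i$, and hence $d_iz_i\le|d_iy_i|$. Thus
$$\begin{aligned}
i\in N_1:&\quad c_i=-\sigma^2(y_i+d_i)^2+2\beta d_iz_i\le-\sigma^2y_i^2+2(\sigma^2+\beta)|d_iy_i|,\\
i\in N_2:&\quad c_i=-(\omega y_i+\sigma d_i)^2+2\beta d_iz_i\le-\omega^2y_i^2+2(\omega\sigma+\beta)|d_iy_i|,\\
i\in N_3:&\quad c_i=(\bar\tau y_i-\tau d_i)^2-\sigma^2(y_i+d_i)^2+2\beta d_iz_i\le2(\tau\bar\tau+\sigma^2+\beta)|d_iy_i|.
\end{aligned}$$
The last line uses $\sigma\ge\max\{\tau,\bar\tau\}$. Each coefficient of $|d_iy_i|$ is at most $2(\bar\tau+\omega\sigma+\beta)=2\omega^2\le12$. So the right side of (12) is at most $R+12\sum_{i\in N\cup N_2}|d_iy_i|$.

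*Step 3: the noise.* Since $|N_2|\le k\le|N|$, Lemma 12(a) bounds both $\|d_N\|$ and $\|d_{N_2}\|$ by $\lambda Y$. Since $e_{N_2}=0$, the second form of (9) gives
$$\|g_{N_2}\|\le\lambda Y+\tfrac{1-m}2\|e\|\le\tfrac12\|e\|.$$
By Lemma 12(b) and $\lambda\le m/13$,
$$12\sum_{i\in N\cup N_2}|d_iy_i|\le12\lambda Y\big(X+\tfrac12\|e\|\big)\le12\lambda\|e\|^2\le\frac{13\lambda}m\cdot2\mathcal E(A).\qquad\blacksquare$$

**Proof of Theorem 7.** Both assumptions give $\lambda<m$, so $\mathcal E(A)>0$ by Lemma 12(b).

(a) By continuity of $\rho$, we may assume $\kappa_{3s}>1$. Normalize $M_{3s}=1$. Apply Lemma 14 with $\ell=k$ and with $\tau,\sigma$ from Lemma 13. Its hypotheses hold, because $|U|\le3s$, $\psi=1$, $r<1$, $r\omega\ge\bar\tau$ and $\omega<1+\sqrt2$.

Since $|N|=|P|=k$, we have $|T_1|=|N_1|$ and $|T_2|=|N_2|$. Now (11) and $\sigma+\tau r\le\omega$ give $R\le0$. The claim follows from $\mathcal E(A^+)\le\mathcal E(A_k)$.

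(b) Put $G=\|g_P\|$, $D=\|d_N\|\le\lambda Y$ and $W=GY+DX$. The vector $g-d$ vanishes on $A\cap A^*$, equals $g$ on $P$, and equals $-d$ on $N$. So (9), applied on $A\cup A^*$, gives
$$(G^2+MmX^2)+(D^2+MmY^2)\le(M+m)W.$$
By the inequality of arithmetic and geometric means,
$$(M+m)^2W^2\ge4(G^2+MmX^2)(D^2+MmY^2)=4(MmXY-GD)^2+4MmW^2.$$
Hence
$$2MmXY\le2GD+(M-m)W\le Y\big[(M-m+2\lambda)G+(M-m)\lambda X\big].$$
Dividing by $Y>0$ and rearranging gives $\sqrt{s^*/s}\,X\le\chi G$.

Since $k\le s^*$, we have $|N|/k\ge s/s^*$. For $\ell\le k$, the sorting therefore gives
$$\|g_{S_\ell^+}\|^2\ge\frac\ell kG^2,\qquad\|\theta_{S_\ell^-}\|^2\le\frac\ell{|N|}X^2\le\frac\ell k\chi^2G^2.$$
Let $L$ be an RSS constant of order $2\ell$ with $L\chi<1$. By Lemma 12(c) and (b),
$$\mathcal E(A)-\mathcal E(A^+)\ge\frac{\ell m}{kL}(1-L^2\chi^2)\,\mathcal E(A).$$
The choices $(\ell,L)=(1,M_2)$ and $(k,M)$ prove (b).

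By Lemma 12(b), a support of size $s$ contains $A^*$ if and only if its gap $\mathcal E$ is nonpositive. The gap never increases. So if $A^t\not\supseteq A^*$, no earlier iterate contains $A^*$, and
$$\tfrac12(m-\lambda)(\vartheta^o)^2\le\mathcal E(A^t)\le\eta^t\mathcal E(A^0).$$
This proves (6). The optimality of the factor in (a) follows from (13) below. $\blacksquare$

**Proof of Theorem 4.** By Theorem 7, SCOPE cannot stop at any $A\ne A^*$. Every such $A$ has $F(A)>F(A^*)$, and the minimizer on $A^*$ is unique by strong convexity. $\blacksquare$

**Proof of Corollary 5.** Drop the subscript $2s$, and put
$$\varepsilon=\frac{\sqrt s\,\|\nabla f(\theta^*)\|_\infty}{m\vartheta}<\frac3{16}(3-\kappa).$$
Strong convexity on $A^*$ gives $\|\theta^o-\theta^*\|\le\varepsilon\vartheta$, so $\vartheta^o\ge(1-\varepsilon)\vartheta>0$. For $j\notin A^*$, the second form of (9), applied to $\theta^o,\theta^*$ on $A^*\cup\{j\}$, gives $|\nabla_jf(\theta^o)|\le m\varepsilon\vartheta+\frac{M-m}2\varepsilon\vartheta$. Thus
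$$\frac\lambda M\le\frac{\kappa+1}{2\kappa}\cdot\frac\varepsilon{1-\varepsilon}.$$
The right side is below $(3-\kappa)/(3\kappa-1)$ exactly when $\varepsilon<2(3-\kappa)/(\kappa+8-1/\kappa)$. This holds because $\kappa+8-1/\kappa\le32/3$ on $[1,3]$. $\blacksquare$

**Proof of Theorem 6.** (i) Let $b,c>0$ and $0<a<a'<K$. Define
$$\zeta=(1/b,\;c,\;-a',\;0,\dots,0),\qquad\theta^*=(b+1/b,\;a+c,\;0,\;\underbrace{K,\dots,K}_{s-2},\;0,\dots,0),$$
$$2f(x)=\min_{u\in\mathbb R}\big\{u^2+\|x-\theta^*+u\zeta\|^2\big\}.$$
This quadratic has minimum $0$ at $\theta^*$. Its Hessian is $I-\zeta\zeta^\top/(1+\|\zeta\|^2)$, with condition number $1+\|\zeta\|^2$. For every support $B$,
$$2F(B)=\min_u\big\{u^2+\|(\theta^*-u\zeta)_{B^c}\|^2\big\},$$
and $\theta^B=(\theta^*-u\zeta)|_B$ at the minimizing $u$.

Take $A=\{2,\dots,s+1\}$. The minimizer is $u=1$, so $2F(A)=1+b^2$, and the active entries of $\theta^A$ are $a,a',K,\dots,K$. Every candidate therefore omits coordinate $2$, which gives
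$$2F(A_\ell)\ge\min_u\{u^2+(a+c-uc)^2\}=\frac{(a+c)^2}{1+c^2}.$$

Given any $\kappa>1$, take the quantities of Lemma 13 and set
$$b^2=\sigma/r,\qquad a'^2=\bar\tau/(\tau\sigma^2),\qquad c=\tau a'.$$
By (10), $1+\|\zeta\|^2=1+r/\sigma+\bar\tau/\tau=\kappa$. Using $\sigma^2+\tau\bar\tau=1+\tau$, we also get
$$\frac{(a'+c)^2}{1+c^2}=\frac{1-\tau^2}\tau=r\omega=r^2(1+b^2).$$
Consequently,
$$\liminf_{a\uparrow a'}\ \min_\ell\frac{\mathcal E(A_\ell)}{\mathcal E(A)}\ge\rho(\kappa).\tag{13}$$
If $\kappa>\kappa_*$, then $\rho(\kappa)>1$, and SCOPE stops at $A$ when $a$ is close to $a'$.

Now let $s\ge3$, and start from such an example with condition number in $(\kappa_*,\kappa)$. Coordinate $4$ enters $f$ only through the summand $\frac12(x_4-K)^2$. Replace that summand by
$$\tfrac12\big(x_4-K+\varepsilon(x_2-\theta_2^*+x_3)\big)^2.$$
The minimizer is unchanged and the Hessian does not depend on $K$. Fix $\varepsilon>0$ so small that the condition number is at most $\kappa$.

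Since $4\in A$, the values $F(A),\theta_2^A,\theta_3^A$ are unchanged, and $\theta_4^A=K+O(1)$. The lower bound for supports omitting coordinate $2$ still holds, because the new summand is nonnegative. As $K\to\infty$, the quantity $|\nabla_jf(0)|$ diverges for $j\in A$ and stays bounded for $j\notin A$. For large $K$, then, the default initialization is $A$ and SCOPE stops there.

(ii) We give the construction for any $s\ge s^*$ and $p\ge2s+s^*$. Put
$$\mu=\sqrt{s/s^*},\qquad c=\frac{\kappa-1}{2\kappa s},\qquad\delta=\frac{\kappa-1}{\kappa+1}=\frac{cs}{1-cs}.$$
Let $\zeta_j=\mu$ on $A^*$ and $\zeta_j=-1$ elsewhere. With $\mathbf 1_J$ the indicator vector of $J$, define
$$f(x)=\tfrac12\|x-\mathbf 1_{A^*}\|^2-\tfrac c2\langle\zeta,x-\mathbf 1_{A^*}\rangle^2-\nu\sum_{j\notin A^*}x_j.$$
If $|J|\le s+s^*$, then $\|\zeta_J\|^2\le2s$. So $M_{s+s^*}=1$ and $m_{s+s^*}=1/\kappa$ are valid constants. Also $\theta^o=\mathbf 1_{A^*}$ and $\|\nabla f(\theta^o)\|_\infty=\nu$.

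Let $A$ be disjoint from $A^*$, and put $u=\delta(\nu+1/\mu)$. At $x=(\nu+u)\mathbf 1_A$ we have
$$c\langle\zeta,x-\mathbf 1_{A^*}\rangle=-cs(\nu+u+1/\mu)=-u.$$
The gradient at $x$ is therefore $0$ on $A$, $u\mu-1$ on $A^*$, and $-(u+\nu)$ on the remaining coordinates, of which there are at least $s$. In particular, $x=\theta^A$. Suppose that
$$|1-u\mu|<u+\nu.\tag{14}$$
Then every candidate is disjoint from $A^*$. By symmetry it has the value $F(A)$, so SCOPE stops. For $\mu=1$, condition (14) reads
$$\nu>\frac{1-2\delta}{1+2\delta}=\frac{3-\kappa}{3\kappa-1}.\qquad\blacksquare$$

**Proof of the remarks after Theorem 6.** In construction (ii), take $\mu=1$, $1<\kappa\le3$ and $\nu=(3-\kappa)/(3\kappa-1)$. The gradient at $\theta^A$ is then constant off $A$. So the refit, its value and its gradient are the same for every position of $A^*$ disjoint from $A$. After fewer than $p/s-1$ such answers, at least $s+1$ coordinates are untouched, and at least two positions of $A^*$ remain possible.

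For the second remark, use the quadratic of part (i) with different data. Let $A$ and $A^*$ be disjoint sets of size $s$, and let $a>1$. Put
$$\theta^*=2s^{-1/2}\mathbf 1_{A^*},\qquad\zeta=s^{-1/2}(\mathbf 1_{A^*}-a\mathbf 1_A).$$
The condition number is $2+a^2$, and $2F(A)=2$. Any support $B$ obtained from $A$ by one swap satisfies
$$2F(B)\ge\min_u\big\{(1+a^2/s)u^2+(1-1/s)(2-u)^2\big\}=2+\frac{a^2-1}s+O(s^{-2}).$$
For large $s$, no single swap improves on $A$. $\blacksquare$

### A.3 Proofs with a Relaxed Sparsity Level

**Proof of Theorem 8.** By Theorem 7(b), the output $\hat A$ contains $A^*$. Put $\hat e=\theta^{\hat A}-\theta^o$. Strong convexity on $\hat A$ gives
$$m\|\hat e\|^2\le-\langle d,\hat e\rangle\le\sqrt{s-s^*}\,\|d\|_\infty\|\hat e\|\le\lambda\vartheta^o\|\hat e\|.$$
If $\lambda<m/2$, then $\|\hat e\|<\vartheta^o/2$, so the $s^*$ entries of largest magnitude are those in $A^*$.

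For $\lambda=0$ and $M_2=M$, Assumption 3 reads $(\kappa_{s+s^*}-1)/2<\sqrt{s/s^*}$. For the converse, take $\nu=0$ in construction (ii) above. Then (14) reads $1-\delta<\delta/\mu$, that is, $\mu<(\kappa-1)/2$. $\blacksquare$

**Proof of Theorem 9.** Increase $M_{3s^*}$ if necessary so that the condition number is $\bar\kappa$, and normalize $M_{3s^*}=1$. Put $u=\lfloor s^*/2\rfloor=s-s^*$ and $v=s^*-u\ge\max\{u,1\}$.

Given $A\not\supseteq A^*$, let $\ell$ be the largest integer in $\{1,\dots,k\}$ with $|S_\ell^+\setminus A^*|\le v$. Then $|U|\le s+k+v\le3s^*$. Take $\tau=1/4$ and $\sigma=3/4$ in Lemma 14, so that
$$\psi=\tfrac12,\qquad\omega=\tfrac34\sqrt{\bar\kappa+1},\qquad r=\tfrac34\big(\sqrt{\bar\kappa+1}-1\big).$$
Since $37/9\le\bar\kappa<40/9$, we have $23/8\le\omega^2<49/16$ and $0.9<r<1$. So the lemma applies, and $\mathcal E(A^+)\le\eta_0\mathcal E(A)+R/2$ with
$$R\le\tfrac9{16}\big(2\|y_{T_1}\|^2-\|y_{N_1}\|^2\big)+2\|y_{T_2}\|^2-\tfrac{23}8\|y_{N_2}\|^2.$$

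Put $i=|T_1|$ and $j=k-\ell$. Counting gives $|T_2|=|N_2|+j$ and $|N_1|=u+i+j$. We claim that $i+j\le u$ and $j\le|N_2|$.

- If $j=0$, then $i\le\min\{k,s^*-k\}\le u$.
- If $j>0$, the maximality of $\ell$ gives $|N_2|=v\le\ell$. Hence $i+j\le(s^*-k)+(k-v)=u\le|N_2|$.

In particular, $|N_1|\ge2i+2j$. Choose $T'\subseteq T_2$ of size $j$ and $N'\subseteq N_1$ of size $2j$. By (11),
$$2\|y_{T_1}\|^2\le\|y_{N_1\setminus N'}\|^2,\qquad\|y_{T_2\setminus T'}\|\le\|y_{N_2}\|,\qquad\|y_{T'}\|\le\|y_{N_2}\|.$$
Therefore
$$R\le\tfrac98\big(\|y_{T'}\|^2-\tfrac12\|y_{N'}\|^2\big)\le\tfrac98\big(\|g_{S_j^+}\|^2-\|\theta_{S_j^-}\|^2\big)\le\tfrac94\big(\mathcal E(A)-\mathcal E(A^+)\big).$$
The second inequality uses the sorting, with $S_0^\pm=\emptyset$. The third is Lemma 12(c), and it is trivial for $j=0$.

Rearranging gives $17\,\mathcal E(A^+)\le(9+8\eta_0)\,\mathcal E(A)$. Now (6) follows as in Theorem 7, and the output contains $A^*$. Since $\lambda<m/13$, the argument for Theorem 8 identifies $A^*$ with its $s^*$ entries of largest magnitude. $\blacksquare$

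To see that $40/9$ cannot be replaced by $4.48$, take $s^*=2$ and $s=3$. In construction (i), use
$$\zeta=(1/b,c,-a',-a',0,0),\qquad\theta^*=(b+1/b,a+c,0,0,0,0),\qquad A=\{2,3,4\},$$
with $(a,a',b,c)=(0.955,0.956,0.88,0.6)$. The condition number is $1+\|\zeta\|^2<4.48$. Every candidate omits coordinate $2$, so $2F(A_\ell)\ge1.555^2/1.36>1.7744=2F(A)$.

### A.4 Proofs of Lemmas 11–13

**Proof of Lemma 11.** Smoothness at $\theta$ and at $\theta^o$ gives $2f\le Q_0$ and $2f\le Q_1$, where
$$Q_0(x)=\|x-y\|^2+2f(\theta)-\|g\|^2,\qquad Q_1(x)=\|x-y-z\|^2+2f(\theta^o)-\|d\|^2.$$
Put $w=z/(1-m)$, and write $x=\bar\tau(x-\tau w)+\tau(x+\bar\tau w)$. By strong convexity,
$$\begin{aligned}
2f(x)&\le\bar\tau Q_0(x-\tau w)+\tau Q_1(x+\bar\tau w)-m\tau\bar\tau\|w\|^2\\
&=\|x-y-\tau z\|^2+\tau\bar\tau\big(\|w-z\|^2-m\|w\|^2\big)+\bar\tau h+2f(\theta^o)-\|d\|^2.
\end{aligned}$$
Since $\|w-z\|^2-m\|w\|^2=-m\|z\|^2/(1-m)=-q$, this is (7).

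At $x=\theta$, inequality (7) is an equality for $\tau=0$. The derivative of its right side in $\tau$ is therefore nonnegative there, so $-2\langle g,z\rangle-h-q\ge0$. At $x=\theta^o$, it is an equality for $\bar\tau=0$, and differentiating in $\bar\tau$ gives $2\langle d,z\rangle+h-q\ge0$. This proves (8).

Finally, (8) gives $q+\langle g-d,z\rangle\le0$. Substituting $z=g-d-e$ turns this into $\langle g-d-e,\;g-d-me\rangle\le0$, which is (9) for $M=1$. The general case follows by scaling, and by a limit when $m=M$. $\blacksquare$

**Proof of Lemma 12.** Part (a) follows from $|N|\le k(s-s^*+1)$ and $Y\ge\sqrt k\,\vartheta^o$.

For (b), note that $\|e\|\ge Y\ge\vartheta^o$. Strong convexity at $\theta^o$ and at $\theta$ gives, respectively,
$$2\mathcal E(A)\ge2\langle d,e\rangle+m\|e\|^2\ge m\|e\|^2-2\lambda XY\ge(m-\lambda)\|e\|^2,$$
$$2\mathcal E(A)\le2\langle g,e\rangle-m\|e\|^2\le2\|g_P\|Y-mY^2\le\|g_P\|^2/m.$$

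For (c), apply the smoothness inequality at $\theta$ to $x=\theta-\theta|_{S_\ell^-}-g|_{S_\ell^+}/L$, using $g_A=0$. This vector is supported in $A_\ell$, so $F(A^+)\le f(x)$. $\blacksquare$

**Proof of Lemma 13.** As a function of $\tau$, the positive quantity $\omega-\sigma$ has derivative $(\kappa\tau-\bar\tau)/\omega-\tau/\sigma$. This is negative at $0$ and positive at $1$, so every minimizer is interior. Setting the derivative to zero gives
$$\kappa=\frac{\bar\tau}\tau+\frac\omega\sigma=\frac1\tau+\frac r\sigma.$$
It follows that
$$r\omega=\kappa\sigma^2+\bar\tau^2-\sigma\omega=\bar\tau^2+\frac{\sigma^2\bar\tau}\tau=\frac{1-\tau^2}\tau.$$
At $\kappa=\kappa_*$ we have $r=1$, so $\sqrt{1+\tau^2}=1/\tau-\tau-1$. Squaring gives $2\tau^3-2\tau^2-2\tau+1=0$. This cubic is strictly decreasing on $(0,1)$, so $\tau=\tau_*$, and (3) follows. $\blacksquare$

### A.5 Proof of Proposition 10

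Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf X_{A^*}$. Then
$$(\theta^o-\theta^*)_{A^*}=(\mathbf X_{A^*}^\top\mathbf X_{A^*})^{-1}\mathbf X_{A^*}^\top\epsilon,\qquad\nabla f(\theta^o)=-\tfrac1n\mathbf X^\top(I-\Pi)\epsilon.$$
The coordinates of these two vectors are sub-Gaussian, with variance proxies at most $\sigma_0^2/(nm_s)$ and $\sigma_0^2/n$. By a union bound, with probability at least $1-\alpha$,
$$\vartheta^o\ge\vartheta-\sigma_0\sqrt{\frac{2\log(4s/\alpha)}{nm_s}},\qquad\|\nabla f(\theta^o)\|_\infty\le\sigma_0\sqrt{\frac{2\log(4p/\alpha)}n}.$$
On this event $\vartheta^o>0$ and $\lambda<\lambda_0$, so Theorem 4 applies. $\blacksquare$
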